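# Sharp Thresholds for Diagonal Solutions of a Cyclic System of Variational Inclusions involving a Maximal η-Monotone Operator

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when a cyclic system of $n\ge3$ variational inclusions in a Hilbert space, governed by one maximal $\eta$-monotone operator $M$, has only solutions with equal components. Here $\eta$ is $\delta$-strongly monotone and $\tau$-Lipschitz continuous. For the pure resolvent system, all solutions are diagonal if $\tau/\delta<\sec(\pi/n)$, whatever the step sizes. At the threshold, every other solution is a regular polygon centred at a zero of $M$. Above it, in dimension at least three, the system can be solvable although $M$ has no zero. For three inclusions we find the threshold for every triple of step sizes. It has two regimes, and in one of them no linear operator is extremal. Under a monotonicity condition on the single-valued terms, we also obtain a sharp diagonality criterion and a sharp residual estimate for the general system.

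**Keywords:** System of variational inclusions; Maximal $\eta$-monotone; $\eta$-proximal mapping; Diagonal solution; Total curvature

## 1. Introduction

Systems of variational inequalities with cyclically linked unknowns were studied by Verma [16], and maximal $\eta$-monotone operators by Huang and Fang [10]. Zahoor [18] combined the two in a system of three inclusions with a common operator $M$ and step sizes $\rho_1,\rho_2,\rho_3$. That paper studies an iterative algorithm under contraction conditions. It also remarks that equal unknowns and equal step sizes give a single inclusion of Hassouni–Moudafi type [9].

We ask whether the unknowns can be different at all. The basic case is the resolvent system $u_k=(I+\rho_kM)^{-1}u_{k+1}$, with $k$ taken modulo $n$. If $M$ is maximal monotone and has a zero, all solutions are diagonal by Bruck and Reich [4]. Their argument also applies to generalized monotone operators with averaged resolvents, as in [2]. It does not apply here, because an $\eta$-proximal mapping can expand distances by the factor $\tau/\delta$.

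We show that this ratio settles the question. For the resolvent system, the threshold valid for all step sizes is $\sec(\pi/n)$, which equals $2$ for three inclusions (Theorem 3.4). For $n=3$ and prescribed step sizes, Theorem 4.1 gives the exact threshold. In dimension at least three, it also determines exactly when solvability of the system forces $M$ to have a zero. Linear test operators can give the wrong answer: for step sizes $(1,4,4)$ the threshold is $3$, yet no linear operator has a non-diagonal solution for any $\tau/\delta$. Theorems 3.2 and 3.3 treat the general system under condition (2.4) below.

Several earlier ideas are used or are closely related.

- For linear operators, the angle $\pi/n$ is that of the Dmitriev–Dynkin theorem [6]; see also Gorban [7].
- Combining the triangle inequality for angles with concavity of $\log\cos$ is Sontag's method for the secant condition [15].
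- Total curvature was used to bound periods by Yorke [17]. Period bounds for discrete orbits in terms of a Lipschitz constant appear in [5]. Our $M$ need not be Lipschitz continuous or single-valued.
- Describing an operator through the angles between its increments is the viewpoint of scaled relative graphs [14].
- Cycles on roots of unity serve as counterexamples for first-order methods in [8].

To our knowledge, the thresholds for nonlinear $\eta$-monotone operators obtained here are new.

## 2. Preliminaries and Basic Results

Let $H$ be a real Hilbert space. We write $\angle(x,y)\in[0,\pi]$ for the angle between nonzero vectors; it satisfies the triangle inequality. We put $|x\wedge y|=(\|x\|^2\|y\|^2-\langle x,y\rangle^2)^{1/2}$. Euclidean planes are identified with $\mathbb C$.

**Definition 2.1.** Let $0<\delta\le\tau$. A mapping $\eta:H\times H\to H$ is *$\delta$-strongly monotone and $\tau$-Lipschitz continuous* if
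$$\langle\eta(u,v),u-v\rangle\ge\delta\|u-v\|^2,\qquad \|\eta(u,v)\|\le\tau\|u-v\|,\qquad \forall u,v\in H.$$
A mapping $M:H\to2^H$ is

(i) *$\eta$-monotone*, if $\langle x-y,\eta(u,v)\rangle\ge0$ for all $x\in M(u)$, $y\in M(v)$;

(ii) *maximal $\eta$-monotone*, if in addition $(I+\rho M)(H)=H$ for every $\rho>0$.

Throughout, $\eta$ is such a mapping, and
$$\kappa=\tau/\delta,\qquad \alpha=\arccos(\delta/\tau)\in[0,\pi/2).$$
Thus $\angle(\eta(u,v),u-v)\le\alpha$ whenever $u\ne v$.

Let $n\ge3$, with indices taken modulo $n$. Given $\rho_k>0$, $g:H\to H$ and $N_k:H\times H\to H$, we seek $u_1,\dots,u_n\in H$ such that
$$0\in g(u_k)-g(u_{k+1})+\rho_k\big[N_k(u_k,u_{k+1})+M(g(u_k))\big],\qquad k=1,\dots,n.\tag{2.1}$$
For $n=3$ this is the system of [18], in the form used in its Lemma 3.1. A solution is *diagonal* if $u_1=\dots=u_n$. For $g=I$ and $N_k=0$ we get the *resolvent system*
$$x_k:=\frac{u_{k+1}-u_k}{\rho_k}\in M(u_k),\qquad k=1,\dots,n.\tag{2.2}$$
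We compare (2.1) with the single inclusion
$$0\in N(u,u)+M(g(u)),\tag{2.3}$$
where $N:H\times H\to H$ satisfies
$$\langle N(u,u)-N(v,v),\eta(g(u),g(v))\rangle\ge0,\qquad\forall u,v\in H.\tag{2.4}$$
For example, (2.4) holds if $g=I$ and $u\mapsto N(u,u)$ is $\mu$-strongly monotone and $L$-Lipschitz continuous with $\mu/L\ge\sin\alpha$.

We need two classical results.

**Lemma 2.2 (Fenchel, Borsuk, Milnor; see [3,11]).** *If $e_1,\dots,e_n$ are nonzero vectors with sum zero, then $\sum_k\angle(e_k,e_{k+1})\ge2\pi$. Equality holds only if they are the successive edges of a plane convex polygon.*

**Lemma 2.3 (Neuberg, Pedoe [13]).** *Let two nondegenerate triangles have squared sides $E_k,E_k'$ and areas $D/2,D'/2$. Then*
$$\sum_{k=1}^3E_k(E'_{k+1}+E'_{k+2}-E'_k)\ge4DD',$$
*with equality if and only if $(E_k)$ is proportional to $(E'_k)$.*

The next three lemmas concern $\eta$-monotone operators.

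**Lemma 2.4.** *If $M$ is $\eta$-monotone, $x\in M(u)$ and $y\in M(v)$, then*
$$\langle x-y,u-v\rangle\ge-\sin\alpha\,\|x-y\|\,\|u-v\|,\tag{2.5}$$
$$\langle x-y,u-v\rangle\ge-\tan\alpha\,|(x-y)\wedge(u-v)|.\tag{2.6}$$

**Proof.** We may assume that $x\ne y$ and $u\ne v$. By the triangle inequality, $\varphi=\angle(x-y,u-v)\le\pi/2+\alpha$. Hence $\cos\varphi\ge-\sin\alpha$ and $\cos(\varphi-\alpha)\ge0$, which are the two assertions. ∎

The following is a version of the fact that a nonexpansive mapping is affine on the convex hull of a set on which it is isometric.

**Lemma 2.5.** *Let $M$ be maximal $\eta$-monotone, $r>0$, and $x_k\in M(u_k)$ for $k=1,\dots,n$. Suppose that, for all $j,k$,*
$$\|x_j-x_k\|=r\|u_j-u_k\|,\qquad\langle x_j-x_k,u_j-u_k\rangle=-r\sin\alpha\,\|u_j-u_k\|^2.$$
*Then the graph of $M$ contains the convex hull of the points $Z_k=(u_k,x_k)$.*

**Proof.** Consider the quadratic form
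$$q(u,x)=2r\langle x,u\rangle+\sin\alpha\,(\|x\|^2+r^2\|u\|^2).$$
By (2.5), it is nonnegative on differences of points of the graph. By hypothesis, $q(Z_j-Z_k)=0$.

Let $\bar Z=(\bar u,\bar x)=\sum_k w_kZ_k$ be a convex combination. By maximality, the graph contains a point $Z=(u,x)$ with $u+x/r=\bar u+\bar x/r$. Then $\bar Z-Z=(d,-rd)$ for some $d\in H$, and
$$0\le\sum_kw_kq(Z_k-Z)=q(\bar Z-Z)+\tfrac12\sum_{j,k}w_jw_kq(Z_j-Z_k)=-2r^2(1-\sin\alpha)\|d\|^2.$$
Hence $d=0$. ∎

**Lemma 2.6.** *Let $H=\mathbb C\oplus H_0$, $U=e^{i\alpha}\oplus I$ and $\eta(u,v)=\tau U(u-v)$, so that $\eta$ has constants $\delta,\tau$. Let $u_k\in\mathbb C$ and $x_k=(u_{k+1}-u_k)/\rho_k$ satisfy*
$$\langle x_j-x_k,e^{i\alpha}(u_j-u_k)\rangle\ge0,\qquad\forall j,k.\tag{2.7}$$

*(a) There is a maximal $\eta$-monotone $M$ for which $(u_k)$ solves (2.2).*

*(b) If $H_0\neq\{0\}$ and $m:=\min_k\langle x_k,e^{i\alpha}(u_k-c)\rangle>0$ for some $c\in\mathbb C$, then $M$ can be chosen without zeros.*

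**Proof.** (a) Put $y_k=U^{-1}x_k$. By (2.7), the set $\{(u_k,y_k)\}$ is monotone. Extend it to a maximal monotone operator $B$ and put $M=UB$. Since $U$ is orthogonal, $M$ is $\eta$-monotone, and $x_k\in M(u_k)$.

For $\rho>0$, the operator $U^{-1}+\rho B$ is maximal monotone and strongly monotone, hence surjective [1]. Therefore $I+\rho M=U(U^{-1}+\rho B)$ is surjective.

(b) Take a unit vector $f\in H_0$. Before extending, add the points $(c-tf,\,mf/t)$ for $t>0$. The enlarged set is monotone, because
$$\Big\langle \frac{mf}{t}-\frac{mf}{t'},(t'-t)f\Big\rangle=\frac{m(t-t')^2}{tt'}\ge0$$
and
$$\Big\langle y_k-\frac{mf}{t},\,u_k-c+tf\Big\rangle=\langle y_k,u_k-c\rangle-m\ge0.$$
If $0\in B(z)$, monotonicity gives $\langle f,c-tf-z\rangle\ge0$ for all $t>0$. This is impossible, so neither $B$ nor $M$ has a zero. ∎

## 3. Reduction to a Single Inclusion

We first show that an $\eta$-monotone operator cannot follow the edges of a closed polygon too closely.

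**Lemma 3.1.** *Let $A$ be $\eta$-monotone, $y_k\in A(p_k)$ and $e_k=p_{k+1}-p_k$. Let $\psi\ge0$ and $\gamma=\alpha+\psi<\pi/2$. Call $k$ aligned if $y_k\neq0$, $e_k\ne0$ and $\angle(y_k,e_k)\le\psi$.*

*(a) If $k$ is aligned, then $\|y_{k+1}\|\ge\|y_k\|\cos\gamma>0$.*

*(b) If every $k$ is aligned, then $\gamma\ge\pi/n$.*

*(c) If every $k$ is aligned and $\gamma=\pi/n$, then all $\|y_k\|$ are equal, and $p_1,\dots,p_n$ is a plane convex polygon with all exterior angles $2\pi/n$.*

**Proof.** Let $k$ be aligned, and let $h_k$ be the unit vector along $\eta(p_{k+1},p_k)$. Then $\angle(y_k,h_k)\le\gamma$, so
$$\langle y_{k+1},h_k\rangle\ge\langle y_k,h_k\rangle\ge\|y_k\|\cos\gamma>0.$$
Thus $\varphi_k=\angle(y_{k+1},h_k)<\pi/2$ and
$$\|y_{k+1}\|\cos\varphi_k\ge\|y_k\|\cos\gamma.\tag{3.1}$$
This proves (a).

Suppose that every $k$ is aligned, and let $\bar\varphi$ be the mean of the $\varphi_k$. Multiplying (3.1) around the cycle and using concavity of $\log\cos$, we get
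$$\cos^n\gamma\le\prod_k\cos\varphi_k\le\cos^n\bar\varphi.$$
Hence $\bar\varphi\le\gamma$. Passing from $e_k$ to $e_{k+1}$ through $h_k$ and $y_{k+1}$ gives $\angle(e_k,e_{k+1})\le\alpha+\varphi_k+\psi$. By Lemma 2.2,
$$2\pi\le\sum_k\angle(e_k,e_{k+1})\le n(\gamma+\bar\varphi)\le2n\gamma.\tag{3.2}$$
This proves (b).

If $\gamma=\pi/n$, equality holds throughout (3.2). Strict concavity gives $\varphi_k=\gamma$ for all $k$, so every exterior angle is $2\gamma$. By Lemma 2.2 the polygon is plane and convex. Finally, (3.1) becomes $\|y_{k+1}\|\ge\|y_k\|$ for all $k$, so these norms are equal. ∎

Suppose now that $M$ is $\eta$-monotone and (2.4) holds. Then the operator $A$ with graph
$$\{(g(u),\,N(u,u)+x):u\in H,\ x\in M(g(u))\}$$
is $\eta$-monotone. For a solution of (2.1), put $p_k=g(u_k)$, $e_k=p_{k+1}-p_k$ and
$$y_k=\frac{e_k}{\rho_k}+N(u_k,u_k)-N_k(u_k,u_{k+1}).\tag{3.3}$$
Then $y_k\in N(u_k,u_k)+M(g(u_k))\subset A(p_k)$.

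We shall also use an elementary fact: if $x\ne0$ and $\|x-y\|\le t\|x\|$ with $t<1$, then $y\ne0$ and $\angle(x,y)\le\arcsin t$.

**Theorem 3.2.** *Let $M$ be $\eta$-monotone, let (2.4) hold, and let $\kappa<\sec(\pi/n)$. For any solution of (2.1), with arbitrary $N_k$ and $\rho_k$, put*
$$\varepsilon=\max_k\|N_k(u_k,u_{k+1})-N(u_k,u_k)\|,\qquad r_k=\operatorname{dist}\big(0,N(u_k,u_k)+M(g(u_k))\big).$$
*Then*
$$\min_kr_k\le K:=\frac{\varepsilon}{\sin(\pi/n-\alpha)},\qquad\max_kr_k\le K\sec^{n-1}\frac\pi n.$$

**Proof.** By (3.3), $r_k\le\|y_k\|$ and $\|y_k-e_k/\rho_k\|\le\varepsilon$. So if $\|y_k\|>K$, then $e_k\ne0$ and $\angle(y_k,e_k)<\pi/n-\alpha$. By Lemma 3.1(b), this cannot happen for every $k$, which gives the first bound.

Lemma 3.1(a) also gives
$$\|y_k\|\le\max\{K,\ \sec(\pi/n)\,\|y_{k+1}\|\}.$$
Applying this backwards from an index with $\|y_k\|\le K$ gives the second bound. ∎

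**Theorem 3.3.** *Let $M$ be $\eta$-monotone and let (2.4) hold. Let $N_1=\dots=N_n=N$ be $\beta$-Lipschitz continuous in the second argument, and let $g$ be $\sigma$-strongly monotone. Put $\rho=\max_k\rho_k$. If $\beta\rho<\sigma$ and*
$$\arccos\frac\delta\tau+\arcsin\frac{\beta\rho}\sigma<\frac\pi n,\tag{3.4}$$
*then the solutions of (2.1) are exactly the tuples $(u,\dots,u)$ in which $u$ solves (2.3).*

**Proof.** Put $\psi=\arcsin(\beta\rho/\sigma)$. Since $\|e_k\|\ge\sigma\|u_{k+1}-u_k\|$, (3.3) gives
$$\|y_k-e_k/\rho_k\|\le\sin\psi\,\|e_k/\rho_k\|.$$
Thus $e_k=0$ implies $y_k=0$, while $e_k\ne0$ implies that $k$ is aligned. By Lemma 3.1(a), $e_k\neq0$ therefore implies $e_{k+1}\ne0$.

So a non-diagonal solution would have every index aligned, contrary to (3.4) and Lemma 3.1(b). A diagonal tuple solves (2.1) exactly when its entry solves (2.3). ∎

Both theorems are sharp. Let $H=\mathbb C$, $g=I$, $\rho_k=\rho$, $\omega=e^{2\pi i/n}$ and $\psi=\pi/n-\alpha>0$. For $t>0$, define $b$ and $\lambda$ by
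$$1-\rho b=te^{-i\psi},\qquad\lambda=(1-\rho b)(\omega-1)/\rho.$$
Take $N_k(u,v)=N(u,v)=b(v-u)$ and $M(u)=\lambda u$. Since $\arg\lambda=\pi/2+\alpha$, the operator $M$ is maximal $\eta$-monotone for $\eta(u,v)=\tau e^{i\alpha}(u-v)$. Condition (2.4) holds, and $u_k=\omega^k$ solves (2.1).

For $t=\sec\psi$ we have $\varepsilon=|\lambda|\sin\psi$ and $r_k=|\lambda|$, so the first bound of Theorem 3.2 is attained. For $t=\cos\psi$ we have $\rho|b|=\sin\psi$, so Theorem 3.3 fails when equality is allowed in (3.4).

For the resolvent system we can also describe what happens at and above the threshold.

**Theorem 3.4.** *Consider the system (2.2).*

*(i) If $\kappa<\sec(\pi/n)$ and $M$ is $\eta$-monotone, every solution is diagonal.*

*(ii) If $\kappa=\sec(\pi/n)$, $M$ is maximal $\eta$-monotone and $(u_k)$ is a non-diagonal solution, then $\rho_1=\dots=\rho_n$. Moreover, the $u_k$ are the successive vertices of a regular $n$-gon whose centre is a zero of $M$.*

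*(iii) Let $\kappa\ge\sec(\pi/n)$, $\dim H\ge2$ and $\rho_1=\dots=\rho_n$. There are a mapping $\eta$ with constants $\delta,\tau$ and a maximal $\eta$-monotone $M$ for which a non-diagonal solution exists. If $\kappa>\sec(\pi/n)$ and $\dim H\ge3$, then $M$ can be chosen without zeros.*

**Proof.** (i) Apply Theorem 3.3 with $g=I$, $N=0$ and $\beta=0$.

(ii) Here $\alpha=\pi/n$. As in the preceding proof, every index is aligned, with $\psi=0$. By Lemma 3.1(c), we can identify the plane of the polygon with $\mathbb C$ so that $x_k=\nu\omega^k$, where $\nu>0$ and $\omega=e^{2i\alpha}$. Then
$$x_{k+2}-x_k=2i\nu\sin(2\alpha)\,\omega^{k+1},\qquad u_{k+2}-u_k=\nu\omega^{k+1}(\rho_k\omega^{-1}+\rho_{k+1}).$$
Write $-\chi$ for the argument of $\rho_k\omega^{-1}+\rho_{k+1}$, so that $0<\chi<2\alpha\le\pi-\alpha$. Inequality (2.5) for this pair says $\sin\chi\le\sin\alpha$. Hence $\chi\le\alpha$, and so
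$$0\le\operatorname{Im}\big(e^{i\alpha}(\rho_k\omega^{-1}+\rho_{k+1})\big)=(\rho_{k+1}-\rho_k)\sin\alpha.$$
This holds for every $k$, so all the step sizes have a common value $\rho$.

It follows that $u_k=c+\rho\nu\omega^k/(\omega-1)$ for some $c$, and $x_k=\lambda(u_k-c)$ with $\lambda=(\omega-1)/\rho$. Since $\arg\lambda=\pi/2+\alpha$, Lemma 2.5 applies with $r=|\lambda|$. The barycentre $(c,0)$ therefore lies in the graph of $M$.

(iii) Take $u_k=\omega^k$, with $\omega=e^{2\pi i/n}$. Then $x_k=\lambda u_k$ with $\lambda=(\omega-1)/\rho_1$, and
$$\langle\lambda z,e^{i\alpha}z\rangle=|\lambda|\,|z|^2\sin(\alpha-\pi/n),\qquad z\in\mathbb C.$$
Apply Lemma 2.6, taking $c=0$ in part (b). ∎

## 4. Exact Criteria for Three Inclusions

Let $n=3$ and fix the step sizes. Put
$$a_k=1/\rho_k,\qquad S=a_1+a_2+a_3,\qquad P=a_1a_2+a_2a_3+a_3a_1,\qquad Q=4P-S^2,$$
and let $R=\rho_1+\rho_2+\rho_3$. Call the step sizes *balanced* if each $a_k$ is at most the sum of the other two, that is, if $t_k:=S-2a_k\ge0$ for all $k$. In that case $Q=\sum_ka_kt_k>0$. Define
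$$\kappa_*=\begin{cases}2\sqrt{P/Q},&\text{if the step sizes are balanced},\\[2pt]\sqrt{R/\min_k\rho_k},&\text{otherwise}.\end{cases}\tag{4.1}$$
Equal step sizes give $\kappa_*=2$.

**Theorem 4.1.** *Consider the system (2.2) with $n=3$.*

*(i) If $\kappa<\kappa_*$ and $M$ is $\eta$-monotone, every solution is diagonal.*

*(ii) If $\kappa\ge\kappa_*$ and $\dim H\ge2$, there are a mapping $\eta$ with constants $\delta,\tau$ and a maximal $\eta$-monotone $M$ for which a non-diagonal solution exists.*

*(iii) If $\kappa=\kappa_*$, the step sizes are balanced and $M$ is maximal $\eta$-monotone, then $R^{-1}\sum_k\rho_ku_k$ is a zero of $M$ for every solution $(u_k)$.*

*(iv) In all other cases with $\kappa\ge\kappa_*$, if $\dim H\ge3$, the operator in (ii) can be chosen without zeros.*

**Proof.** For any three points $u_1,u_2,u_3$, put $e_k=u_{k+1}-u_k$, $x_k=a_ke_k$, $E_k=\|e_k\|^2$ and $D=|e_1\wedge e_2|$. Define
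$$L_k=\frac{\langle x_k-x_{k+1},e_k\rangle}{a_{k+1}}=\frac{a_k}{a_{k+1}}E_k+\frac{E_k+E_{k+1}-E_{k+2}}2.$$
Adding two consecutive terms gives
$$L_k+L_{k+1}=\frac{a_k}{a_{k+1}}E_k+\Big(1+\frac{a_{k+1}}{a_{k+2}}\Big)E_{k+1}.\tag{4.2}$$
Write $T=\tan\alpha=\sqrt{\kappa^2-1}$ and $T_*=\sqrt{\kappa_*^2-1}$. In the unbalanced case, rotate the indices so that $a_1>a_2+a_3$. Then
$$T_*=\frac S{\sqrt Q}\quad\text{(balanced)},\qquad T_*=\sqrt{\frac{a_1(a_2+a_3)}{a_2a_3}}\quad\text{(unbalanced)}.$$

(i) Let $(u_k)$ be a non-diagonal solution. We show that $T\ge T_*$. Since $|(x_{k+1}-x_k)\wedge e_k|=a_{k+1}D$, inequality (2.6) gives
$$L_k\le TD,\qquad k=1,2,3.\tag{4.3}$$
Some $E_k$ is positive, so (4.2) and (4.3) show that $D>0$.

In the unbalanced case, (4.2) and the arithmetic–geometric mean inequality yield
$$2TD\ge L_1+L_2\ge2T_*\sqrt{E_1E_2}\ge2T_*D.$$

In the balanced case, we use the identity
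$$\sum_ka_{k+1}t_{k+1}L_k=\frac S2\sum_kt_{k+1}E_k.\tag{4.4}$$
To verify it, note that the coefficient of $E_k$ on the left is
$$t_{k+1}\Big(a_k+\frac{a_{k+1}}2\Big)+\frac{a_kt_k-a_{k+2}t_{k+2}}2,$$
and that $a_kt_k-a_{k+2}t_{k+2}=(a_{k+2}-a_k)t_{k+1}$.

By Heron's formula, there is a triangle with squared sides $E'_k=a_{k+1}$ and $D'=\sqrt Q/2$. It satisfies $E'_{k+1}+E'_{k+2}-E'_k=t_{k+1}$. The weights $a_{k+1}t_{k+1}$ are nonnegative and sum to $Q$. Hence (4.3), (4.4) and Lemma 2.3 give
$$QTD\ge\frac S2\sum_kt_{k+1}E_k\ge S\sqrt Q\,D.\tag{4.5}$$
Thus $T\ge T_*$ in both cases.

(ii) We exhibit a nondegenerate triangle with $L_k\le T_*D$ for all $k$.

In the balanced case, take $E_k=a_{k+1}$. Then $L_k=S/2=T_*D$ for all $k$.

In the unbalanced case, take $e_1\perp e_2$ with $E_1=a_2/a_1$ and $E_2=a_3/(a_2+a_3)$. Then $L_1=L_2=T_*D=1$, while
$$L_3=\frac{a_2a_3}{a_1^2}+\frac{a_3^2}{a_1(a_2+a_3)}+\frac{a_2}{a_1}<1.$$
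The last inequality holds because the expression is strictly decreasing in $a_1$ and equals $1$ at $a_1=a_2+a_3$.

Place the triangle counterclockwise in $\mathbb C$, so that $\langle e_{k+1},ie_k\rangle=D$. Then
$$\langle x_{k+1}-x_k,e^{i\alpha}e_k\rangle=a_{k+1}\cos\alpha\,(TD-L_k)\ge0.\tag{4.6}$$
This is (2.7), and Lemma 2.6(a) applies.

(iii) The assertion is clear for a diagonal solution. For a non-diagonal one, equality holds in (4.5). By Lemma 2.3, $E_k=\mu a_{k+1}$ for some $\mu>0$. Consequently
$$\|x_{k+1}-x_k\|^2=a_k^2E_k+a_{k+1}^2E_{k+1}+a_ka_{k+1}(E_k+E_{k+1}-E_{k+2})=PE_k$$
and
$$\langle x_{k+1}-x_k,e_k\rangle=-a_{k+1}L_k=-\tfrac12SE_k.$$
Since $\sin\alpha=T_*/\kappa_*=S/(2\sqrt P)$, Lemma 2.5 applies with $r=\sqrt P$. Take the weights $\rho_k/R$ and use $\sum_k\rho_kx_k=0$.

(iv) In these cases at least one of the inequalities (4.6) is strict. Put $y_k=e^{-i\alpha}x_k$. Since $\sum_k\rho_ky_k=0$, we have
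$$m:=\frac1R\sum_k\rho_k\langle y_k,u_k\rangle=\frac1{R^2}\sum_{j<k}\rho_j\rho_k\langle y_j-y_k,u_j-u_k\rangle>0.$$
The vectors $y_1,y_2$ are independent, so we can choose $c\in\mathbb C$ with $\langle y_k,u_k-c\rangle=m$ for $k=1,2$. The same equality follows for $k=3$, because $\sum_k\rho_k\langle y_k,u_k-c\rangle=Rm$. Lemma 2.6(b) completes the proof. ∎

Finally, we show that the second regime of (4.1) cannot be detected by linear operators.

**Theorem 4.2.** *Let $n=3$, and let $M$ be $\eta$-monotone with graph a linear subspace. If (2.2) has a non-diagonal solution, then $Q>0$ and $\kappa\ge2\sqrt{P/Q}$. For unbalanced step sizes, this forces $\kappa>\kappa_*$.*

**Proof.** As shown above, the $e_k$ span a plane $V$. The $e_k$ sum to zero, and so do the $x_{k+1}-x_k$. Hence there is a linear mapping $B:V\to V$ with $Be_k=x_{k+1}-x_k$, and its graph lies in that of $M$. Since $\sum_k\rho_kx_k=0$, the differences of the $x_k$ span $V$, so $B$ is invertible.

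We have $x_{k+1}=(I+\rho_kB)x_k$. The product of these three commuting factors fixes every $x_k$, so it is the identity on $V$. Expanding it and cancelling $B$ gives $B^2+SB+PI=0$.

By (2.5), $\|z+tBz\|\ge\cos\alpha\,\|z\|$ for all $z\in V$ and $t>0$. Every eigenvalue $\lambda$ of $B$ therefore satisfies $|1+t\lambda|\ge1/\kappa$. If $Q\le0$, then $\lambda$ is real and negative, and $t=-1/\lambda$ gives a contradiction. If $Q>0$, the choice $t=S/(2P)$ gives $Q/(4P)\ge1/\kappa^2$.

When $a_1>a_2+a_3$, we have
$$Q=4a_2a_3-(a_1-a_2-a_3)^2<4a_2a_3,\qquad\kappa_*^2=\frac P{a_2a_3}.$$
Hence $4P/Q>\kappa_*^2$. ∎

**Remark 4.3.** For $(\rho_1,\rho_2,\rho_3)=(1,4,4)$ we have $Q=0$ and $\kappa_*=3$. A linear operator then admits only diagonal solutions, for every $\eta$. By Theorem 4.1(iv), already at $\tau/\delta=3$ there is a nonlinear operator on $\mathbb R^3$ that admits a solution and has no zero. For $n\ge4$, the exact threshold for prescribed unequal step sizes is not determined here.
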